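\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\rch}{\rho_{\mathrm{CH}}}
\begin{document}

\begin{frontmatter}
\title{The Chernoff--Hellinger Sum and Exact Recovery of Polynomially Many Communities in Bipartite Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With a fixed number of communities, exact recovery in a block model is decided by the smallest Chernoff--Hellinger (CH) divergence between two communities. We find what replaces this rule when the number of communities is polynomial in the network size $N$. We study sparse stochastic co-blockmodels whose connection probabilities are of the same order but otherwise arbitrary, and whose column labels are independent, with expected community sizes at least a power of $N$. Given the row labels and the parameters, the threshold for exact column recovery is the point where a \emph{sum} of CH terms over all pairs of communities equals one. This holds under an explicit inequality between the number of communities and the ratios of connection probabilities. The constant in that inequality is optimal, and the inequality is automatic if, at the threshold, each column expects many more than $\log N$ neighbors in each row community. We also give a polynomial-time algorithm that reaches the threshold without knowing the connectivity matrix or the number of column communities. It needs rank $O(\log N)$ and an accurate estimate of the column space, which we supply in three settings. Both results extend to bounded degree heterogeneity, provided that expected column degrees do not depend on the labels and nearly minimal degrees are common.
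\end{abstract}
\end{frontmatter}

\section{Introduction}

A bipartite network records links between two populations, such as customers and products or authors and papers. Community detection asks for a partition of each population into groups with a common pattern of links. In large networks there can be very many groups, of very different sizes.

The standard models for this task are the stochastic co-blockmodel (ScBM) and its degree-corrected version (DCScBM) \cite{RQY}. Spectral methods based on the diagonal-deleted Gram matrix have been analyzed for the former in \cite{FP,Cai,NST,BT}. Qing \cite{Qing} proved exact recovery under both models, with unbalanced communities and a growing number of them. In the balanced case his conditions allow $K=o(\sqrt{\rho n/\log N})$ communities, where $\rho$ is the sparsity. He asks whether this rate can be improved and whether logarithmic degrees can be reached. He also states that the columns cannot be recovered exactly when they have more communities than the rows.

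Behind these questions lies the location of the exact recovery threshold. For a fixed number of communities, Abbe and Sandon \cite{AS} showed that it is set by the smallest Chernoff--Hellinger (CH) divergence; see \cite{LWY,Zhou} for recent algorithms. The closest work to ours is that of Zhou and Amini \cite{ZA}. They treat general bipartite models, allow different numbers of communities on the two sides, and bound the error by a sum over pairs of communities. Their assumptions keep the number of communities below $\sqrt N$, and their lower bound is a minimax bound involving only the smallest divergence. Other results for growing $K$ concern homogeneous or least favorable models \cite{ZZ,GFL}, or give sufficient conditions only \cite{AQ}. For Gaussian mixtures, sharp constants are attained efficiently with $O(\log n)$ components \cite{CY,GMM}, while \cite{LL} handles more components at a larger separation.

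With polynomially many communities, however, the smallest divergence no longer determines the threshold, because the number of confusable pairs affects the exponent. The sum over pairs is only a union bound, and it overcounts whenever many wrong labels beat the true one together. In coding theory the union bound is known to be tight for random codes of low rate and loose at high rate \cite{Gal,BF}. To our knowledge, no matching lower bound was known for an arbitrary connectivity matrix.

In this paper we assume that the network is sparse, that its connection probabilities are of the same order, and that column labels are independent, with polynomially large communities. Theorem~\ref{thm:sum} shows that the sum gives the sharp threshold of the oracle problem, in which the row labels and parameters are known. It holds for \emph{every} connectivity matrix satisfying one explicit inequality, whose constant is optimal. It needs no condition on rank, singular values or balance. Theorem~\ref{thm:alg} attains the oracle threshold in polynomial time, without the oracle, in three settings of rank $O(\log N)$. These include models with $N^{1-\alpha}$ communities on both sides, and models with polynomially many column communities at logarithmic column degree. For larger rank the impossibility result still applies to all estimators, but we prove achievability only for the oracle.

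Section~\ref{sec:scbm} treats ScBM, Section~\ref{sec:dc} treats DCScBM, and Section~\ref{sec:end} concludes. The proofs are in the appendices.

\paragraph*{Notation}
We write $N=n_y+n_z$ and $L=\log N$. Limits are taken as $N\to\infty$, and ``w.h.p.'' means with probability tending to one. The norm $\|\cdot\|$ is Euclidean or spectral, $\preceq$ is the semidefinite order, and $M^+$ is the pseudoinverse. The $j$-th column of $A$ is $A_j$. Functions act on vectors entrywise, and $H(u,v)=\frac12\|\sqrt u-\sqrt v\|^2$. Positive constants $c,C$ may change from line to line.

\section{Stochastic Co-Blockmodels}\label{sec:scbm}

\subsection{Model and Algorithm}

\begin{defin}\label{def:scbm}
An ScBM has fixed row labels $y\in[K_y]^{n_y}$, with $n_k^y\ge1$ rows in community $k$, and column labels $z_1,\dots,z_{n_z}$ drawn independently from a law $\pi$ on $[K_z]$, where $K_z\ge2$. The matrix $B\in(0,1]^{K_y\times K_z}$ has distinct columns. Given the labels, the entries $A_{ij}\sim\mathrm{Bernoulli}(\rho B_{y_iz_j})$ are independent.
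\end{defin}

Exact recovery means finding $z$ up to a permutation of the labels. The \emph{profile} of community $l$ is $p_l=(\rho B_{y_il})_{i\le n_y}$, and $P_l$ is the product Bernoulli law with mean $p_l$. An oracle who knows $y,B,\pi,\rho$ and uses the Bayes rule misclassifies on average
\[
\Phi(\rho)=n_z\sum_{x\in\{0,1\}^{n_y}}\Big(\sum_l\pi_lP_l(x)-\max_l\pi_lP_l(x)\Big)
\]
columns. This is a $K_z$-way testing error. Its pairwise counterpart is the \emph{CH sum}
\[
\Psi(\rho)=n_z\sum_{l<l'}\min_{0\le t\le1}\pi_l^t\pi_{l'}^{1-t}e^{-\rho D_t(l,l')},\qquad
D_t(l,l')=\sum_k n_k^y\big(tB_{kl}+(1-t)B_{kl'}-B_{kl}^tB_{kl'}^{1-t}\big).
\]
Put $\rho^*=\inf\{\rho:\Phi(\rho)\le1\}$ and $\rch=\inf\{\rho:\Psi(\rho)\le1\}$. The union and Chernoff bounds give $\Phi\le\Psi$, so $\rho^*\le\rch$. Throughout we assume that, for constants $\omega>1$ and $\alpha\in(0,1)$,
\begin{equation}\tag{A}\label{A}
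1/\omega\le B_{kl}\le1,\qquad m:=n_z\min_l\pi_l\ge N^\alpha,\qquad \rho=o(1),\quad\rch=o(1).
\end{equation}
The next lemma shows that $\rho^*$ is a sharp threshold. Related results for linear codes appear in \cite{TZ}.

\begin{lem}\label{lem:sharp}
Under \eqref{A}, for each fixed $\varepsilon\in(0,1)$ there is $c_0>0$ such that, for large $N$,
\[
\Phi((1+\varepsilon)\rho^*)\le N^{-c_0},\qquad \Phi((1-\varepsilon)\rho^*)\ge N^{c_0}.
\]
If $\rho\ge(1+\varepsilon)\rho^*$, the oracle recovers $z$ w.h.p. If $\rho\le(1-\varepsilon)\rho^*$, every estimator fails to achieve exact recovery w.h.p., even if it knows $y,B,\pi,\rho$.
\end{lem}

Our algorithm lists candidate profiles and then selects among them. A \emph{facility} is a pair $f=(u,s)$, where $u$ belongs to the list $\mathcal U$ and the integer $s\in[N^{\alpha/2},n_z]$ is a proposed community size. Its value to column $j$ is
\[
v_j(u,s)=\ell_j(u)+(1+\kappa)\log s,\qquad \ell_j(u)=\sum_i(A_{ij}\log u_i-u_i).
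\]
The small constant $\kappa>0$ discourages splitting a community. For a set $J_3$ of columns and a set $\mathcal F$ of \emph{open} facilities, the objective is
\[
V(\mathcal F)=\sum_{j\in J_3}\max\Big\{\max_{u\in\mathcal U}\ell_j(u)-L^2,\ \max_{f\in\mathcal F}v_j(f)\Big\}-\sum_{(u,s)\in\mathcal F}s .
\]
Projection onto an independently estimated subspace goes back to \cite{McS}, averages of small samples as candidate centers to \cite{IKI}, and local search is classical in facility location \cite{Arya}.

\begin{algorithm}[!ht]
\caption{Projection and Local Search (PLS)}\label{alg}
\begin{algorithmic}[1]
\Require $A$, constants $\alpha,\omega,\kappa$, an integer $\nu$, and one of the subspace rules of Theorem~\ref{thm:alg}.
\State Let $\hat\rho$ be the edge density of $A$, rounded up to a power of two. Write $\bar w$ for the vector $w$ with entries clipped to $[\hat\rho/(4\omega),4\omega\hat\rho]$.
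\State Split the columns into three fixed sets $J_1,J_2,J_3$ of nearly equal size.
\For{each of the three cyclic shifts of $(J_1,J_2,J_3)$}
\State Compute a subspace $\mathcal W\subset\mathbb R^{n_y}$ by the chosen rule.
\State For every set of $\nu$ columns in $J_2$, let $w$ be the projection of their average onto $\mathcal W$. Put $\bar w$ in $\mathcal U$ if $\|w-\bar w\|^2\le\hat\rho L/\sqrt\nu$.
\State Starting from $\mathcal F=\emptyset$, add or delete one facility as long as this raises $V$ by at least $1$.
\State Assign each $j\in J_3$ to an open facility of largest value.
\EndFor
\State Join two open facilities, from any of the runs, if their profiles satisfy $H(u,u')\le\kappa L$. Group the columns by the connected component of their facility.
\end{algorithmic}
\end{algorithm}

\subsection{Exact Recovery Guarantee}

Only confusable pairs matter for the threshold. Let $\omega_0\le\omega$ be the largest ratio $B_{kl}/B_{kl'}$ over all $k$ and all $l,l'$ with $\rch D_{1/2}(l,l')\le6L$. Define
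\[
g(s)=\frac{s\log s-s+1}{(s-1)^2}=\int_0^1\frac{1-v}{1+v(s-1)}\,dv .
\]
This function is decreasing, and $g(1)=1/2$.

\begin{thm}\label{thm:sum}
\begin{enumerate}
\item[(i)] Assume \eqref{A}. Suppose that
\begin{equation}\label{eq:cond}
\limsup_{N\to\infty}\Big[\frac{\log K_z}{\log(mK_z^2)}-g(\sqrt{\omega_0})\Big]<0,
\end{equation}
or else that $\operatorname{rank}(B)=o(\log N)$. Then $\rho^*=(1+o(1))\rch$.
\item[(ii)] Let $\omega>1$ and $R\in(0,1)$ satisfy $R/(1+R)>g(\sqrt\omega)$. Then there are models satisfying \eqref{A}, with uniform $\pi$, $K_z=\lfloor n_z^R\rfloor$ and $\omega_0=\omega$, for which $\limsup\rho^*/\rch<1$.
\end{enumerate}
\end{thm}

\begin{rem}[On condition \eqref{eq:cond}]
For uniform $\pi$ and $K_z=n_z^R$, the fraction in \eqref{eq:cond} equals $R/(1+R)$. Part (ii) thus shows that $g$ cannot be increased. For example, ratios up to $4$ allow $R\le0.62$, and ratios up to $7$ allow $R\le1/2$.

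If $\rch\min_kn_k^y\gg\log N$, then $\omega_0\to1$. The fraction is at most $1/(2+\alpha)$, so \eqref{eq:cond} then holds for every number of communities and every imbalance allowed by \eqref{A}.
\end{rem}

We now remove the oracle. Let $r=\operatorname{rank}(B)$, let $B_l$ be the $l$-th column of $B$, and put
\[
\mu=\frac1r\max_l B_l^\top\big(B\operatorname{diag}(\pi)B^\top\big)^+B_l .
\]
This is the population version of the incoherence of the right singular vectors.

\begin{thm}\label{thm:alg}
Assume \eqref{A} and $\rho\ge(1+\varepsilon)\rho^*$ for a fixed $\varepsilon>0$. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $\mu rN/n_z=o(\log N)$, and $\mathcal W$ is spanned by the top $r$ left singular vectors of $A_{J_1}$.
\item[(b)] $r=O(\log N)$, $\mu=O(1)$, $n_z\gg\rho n_y^2\log N$, and $\mathcal W$ is spanned by the top $r$ eigenvectors of $A_{J_1}A_{J_1}^\top$ with its diagonal deleted.
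\item[(c)] $K_y=O(\log N)$, and $\mathcal W$ is spanned by the indicator vectors of an estimated row partition that is correct w.h.p.
\end{enumerate}
Then there are constants $\kappa,\nu$, depending on $\varepsilon,\alpha,\omega$ and the implied constants, for which Algorithm~\ref{alg} runs in polynomial time and recovers the column partition exactly w.h.p.
\end{thm}

Theorem~\ref{thm:alg} does not need \eqref{eq:cond}, and it always applies above $(1+\varepsilon)\rch$ in cases (a)--(c). The algorithm uses $r$ in (a) and (b), but never $B$, $\pi$ or $K_z$. The proof shows that every local optimum of $V$ gives the right answer.

\subsection{Implications in the Balanced Regime}

The first corollary treats two sides of comparable size.

\begin{cor}\label{cor:two}
Let the row labels also be independent and identically distributed, independently of $z$. Suppose that $n_y\asymp n_z$ and $r=o(\log N)$, and that \eqref{A} and $\mu=O(1)$ hold for both sides. Let $\bar\rho$ be the larger of the two values of $\rch$, computed with expected community sizes. If $\rho\ge(1+\varepsilon)\bar\rho$, both partitions are recovered w.h.p.\ in polynomial time. If $\rho\le(1-\varepsilon)\bar\rho$, every estimator fails w.h.p.\ on at least one side.
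\end{cor}

For instance, take $K\le n^{1-\alpha}$ equally likely communities and $n$ nodes on each side. Let $B_{kl}=\frac34+\frac18\langle x_k,x_l\rangle$, where the $x_k$ form a square grid in $[-1,1]^2$. Then $r=3$ and $\bar\rho\asymp K\log N/n$. So $K$ can be of order $\rho n/\log N$, the square of the rate obtained in \cite{Qing} for well-conditioned matrices of full rank.

For uniform $\pi$, the product $\rch\min_{l\ne l'}\max_tD_t(l,l')$ lies between $\log(n_z/K_z)$ and $\log(n_zK_z)$, whereas the rule for fixed $K_z$ would put it at $\log n_z$. The second corollary shows the difference at logarithmic degree.

\begin{cor}\label{cor:code}
Let $\pi$ be uniform and $K_z=\lfloor n_z^R\rfloor$ with $0<R\le0.62$. Take $K_y=\lceil b\log n_z\rceil$ row communities of asymptotically equal size, where $b$ is a large constant, and let $\log n_z\ll n_y\ll n_z/\log^2n_z$. Draw the entries of $B$ independently and uniformly from $\{1/4,1\}$. Then, w.h.p.\ over $B$,
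\[
\rho^*n_y=\big(16+O(b^{-1/2})\big)(1+R)\log n_z,
\]
and Algorithm~\ref{alg} succeeds w.h.p.\ when $(1+\varepsilon)\rho^*\le\rho=O(\rho^*)$.
\end{cor}

The smallest divergence alone would miss the factor $1+R$. Here $\operatorname{rank}(B)=K_y$ and $K_z$ is exponential in $K_y$. Thus $K_y<K_z$ does not prevent exact column recovery, contrary to Remark~2 of \cite{Qing}.

\section{Degree-Corrected Stochastic Co-Blockmodels}\label{sec:dc}

\subsection{Model and Algorithm}

\begin{defin}\label{def:dc}
A DCScBM is as in Definition~\ref{def:scbm}, with edge probabilities $\rho\,\theta_y(i)\theta_z(j)B_{y_iz_j}$ for fixed positive vectors $\theta_y,\theta_z$. We require that $\theta_y(i)B_{y_il}\in[1/\omega,1]$, that $\theta_z(j)\in[1,\eta]$ for a constant $\eta$, and that $\sum_i\theta_y(i)B_{y_il}$ does not depend on $l$.
\end{defin}

The last requirement says that the expected degree of a column does not depend on its label. The profiles are now $p_l=(\rho\theta_y(i)B_{y_il})_i$. We define $\Phi,\Psi,\rho^*,\rch$ from these profiles, that is, as if $\theta_z\equiv1$. In $D_t$ this replaces $n_k^y$ by $\sum_{i:y_i=k}\theta_y(i)$.

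The \emph{normalized} algorithm changes only the construction of $\mathcal U$. Each $w$ is rescaled to have entry sum $\hat\rho n_y$ before clipping, and is discarded if its sum is not positive. Each accepted $\bar w$ is rescaled again to have that sum.

\subsection{Theoretical Guarantees}

\begin{thm}\label{thm:dc}
Under Definition~\ref{def:dc} and \eqref{A}, Theorem~\ref{thm:sum}(i) holds. Theorem~\ref{thm:alg} holds for the normalized algorithm, which does not use $\theta_y$ or $\theta_z$, with constants that also depend on $\eta$. Conversely, suppose that for each fixed $\delta>0$ at least $n_z^{1-o(1)}$ columns have $\theta_z(j)\le1+\delta$. If $\rho\le(1-\varepsilon)\rho^*$, then every estimator fails w.h.p., even if it knows $y$ and all parameters.
\end{thm}

\section{Conclusion}\label{sec:end}

Under \eqref{A} and \eqref{eq:cond}, a problem with polynomially many competing labels has a threshold that can be computed from pairs of labels. In the low-rank settings of Theorem~\ref{thm:alg}, the threshold is attained efficiently with an unknown connectivity matrix. The exponent of the running time is large, and we make no claim of practical speed.

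Several questions remain. We have no explicit formula for $\rho^*$ when \eqref{eq:cond} fails and the rank is large. We do not treat dense networks, zero entries of $B$, or communities of subpolynomial size. It would also be useful to know how far beyond logarithmic rank the oracle can be matched in polynomial time.

\appendix

\section{Technical proofs for the threshold}\label{app:A}

This appendix uses only that the profiles have entries in $[\rho/\omega,\rho]$ and span a space of dimension $r$. We write $H_{ll'}=H(p_l,p_{l'})=\rho D_{1/2}(l,l')$.

\subsection{Auxiliary facts}

Let $u,v$ have entries of order $\rho$, and let $P_u$ be the product Bernoulli law with mean $u$. Put $d_t(u,v)=\sum_i(tu_i+(1-t)v_i-u_i^tv_i^{1-t})$, so that $d_{1/2}=H$.

\begin{itemize}
\item[(F1)] We have $H(u,v)\asymp\|u-v\|^2/\rho$. The function $\log(P_u/P_v)(x)$ is affine in $x$, with coefficients $h_i=O(1)$ satisfying $\rho\|h\|^2=O(H(u,v))$.

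\item[(F2)] For $t\in[0,1]$,
\[
-d_t(u,v)-O(\rho H(u,v))\le\log\sum_xP_u^tP_v^{1-t}\le-d_t(u,v).
\]
Indeed, the $i$-th factor is $1-d_t(u_i,v_i)-d_t(1-u_i,1-v_i)$. The two subtracted terms are nonnegative, and are $O((u_i-v_i)^2/\rho)$ and $O((u_i-v_i)^2)$ respectively.

\item[(F3)] For $M\ge1$, the expected number of columns with $M\pi_lP_l(A_j)\ge\pi_{z_j}P_{z_j}(A_j)$ for some $l\ne z_j$ is at most $(M+1)\Phi$. Indeed, the columns on which the Bayes rule errs contribute $\Phi$. Any other column is counted only if its largest weight $\pi_lP_l(x)$ is at most $M$ times the second largest.

\item[(F4)] Let $P_{(2)}(x)$ be the second largest of the $P_l(x)$. If $\Phi\le1$, then $\sum_xP_{(2)}\le\Phi/m\le N^{-\alpha}$. Since $(\sum_x\sqrt{P_lP_{l'}})^2\le2\sum_x\min(P_l,P_{l'})$, (F2) then gives $H_{ll'}\ge\alpha L/3$ for $l\ne l'$. In particular $\rho n_y\ge cL$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:sharp}}

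The function $\Phi$ is continuous. It is nonincreasing, because deleting edges at random simulates a smaller $\rho$. As $\Phi(0)\ge m$, we have $\Phi(\rho^*)=1$. Both bounds on $\Phi$ therefore follow from this claim: for fixed $\epsilon\in(0,1/2]$, with $\beta=1-\epsilon$ and $c=\epsilon\alpha/4$, and for $\rho=o(1)$,
\begin{equation}\label{eq:boost}
\Phi(\beta\rho)\le N^{c}\quad\Longrightarrow\quad\Phi(\rho)\le N^{-c}.
\end{equation}

Let $P_l'$ be the law at sparsity $\beta\rho$. Extend $G_l(x)=\log(\pi_lP_l'(x))$ affinely to real vectors. At sparsity $\rho$, classify $x$ by maximizing $G_l(\beta x)$. Fix the true label $l$ and a competitor $l'$.

If $H_{ll'}>C_1L$, then $G_{l'}(\beta x)-G_l(\beta x)$ has mean $\log(\pi_{l'}/\pi_l)-\KL(P_l'\|P_{l'}')\le L-H_{ll'}$. By (F1) and Bernstein's inequality, it is nonnegative with probability at most $N^{-4}$ when $C_1$ is large. If $H_{ll'}\le C_1L$, the coefficients $h$ of $G_{l'}-G_l$ satisfy $\sum_ih_i^2x_i\le CL$, except with probability $N^{-4}$. Let $E_l$ be the set of $x$ where the rule errs although none of these exceptions occurs.

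Obtain $x'$ from $x$ by keeping the coordinates in a random set $I$ and setting the others to zero, where $I$ contains each index independently with probability $\beta$. For $x\in E_l$ and the winning $l'$, the variable $G_{l'}(x')-G_l(x')$ has nonnegative mean and variance at most $CL$. So with probability $1-o(1)$, $x'$ lies in
\[
E_l'=\{x':G_{l'}(x')\ge G_l(x')-L^{3/4}\text{ for some }l'\ne l\}.
\]
Let $Q=P_l(\cdot\mid E_l)$, and let $Q'$ be the resulting law of $x'$. By the chain rule, $\KL(Q\|P_l)=\sum_i e_i$, where $e_i$ is the expected divergence of coordinate $i$ given all earlier ones. As $P_l$ is a product, convexity bounds the divergence of the marginals on $I$ by $\sum_{i\in I}e_i$. Averaging over $I$ and using data processing, we get
\[
(1-o(1))\log\frac1{P_l'(E_l')}-\log2\le\KL(Q'\|P_l')\le\beta\,\KL(Q\|P_l)=\beta\log\frac1{P_l(E_l)} .
\]
Hence $P_l(E_l)\le4P_l'(E_l')^{1+\epsilon}$. By (F3), $\sum_ln_z\pi_lP_l'(E_l')\le N^{c+o(1)}$, and so each $P_l'(E_l')$ is at most $N^{c-\alpha+o(1)}$. Therefore
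\[
\Phi(\rho)\le N^{c+\epsilon(c-\alpha)+o(1)}+N^{-2}\le N^{-c},
\]
which proves \eqref{eq:boost}.

Success above the threshold follows from Markov's inequality. For the converse, let $\varphi_j$ be the Bayes error of column $j$, and suppose only that $\sum_j\varphi_j\to\infty$. Reveal the labels of the half of the columns with the smallest $\varphi_j$. By \eqref{A}, w.h.p.\ every community has a revealed member, and then the correct partition determines all labels. The pairs $(z_j,A_j)$ are independent. So the unrevealed labels are all guessed correctly with probability at most $\prod_{j\text{ unrevealed}}(1-\varphi_j)\le\exp(-\frac12\sum_j\varphi_j)=o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:sum}(i)}

Take $\rho=\rch$, so that $\Psi=1$. If the conclusion fails, Lemma~\ref{lem:sharp} gives $\Phi\le N^{-c_0}$ along a subsequence. We derive a contradiction. The idea is that a large overcount forces many labels to be tied, and two random tied labels then leave more information in the observation than their entropy allows.

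Put $f_l=n_z\pi_lP_l$ and $\psi_{ll'}(t)=\log(n_z\pi_l^t\pi_{l'}^{1-t})-\rho D_t(l,l')$. The function $\psi_{ll'}$ is convex. Call a pair \emph{near} if $H_{ll'}\le6L$. Taking $t=1/2$ shows that the other pairs contribute at most $N^{-4}$ to $\Psi$, and at most $N^{-4}$ to
\[
\Psi_0=\sum_{l<l'}\sum_x\min(f_l(x),f_{l'}(x)).
\]

\paragraph{Step 1: $\Psi_0\ge N^{-o(1)}$}
For a near pair, let $t\in[0,1]$ minimize $\sum_xf_l^tf_{l'}^{1-t}$. Consider $Z=\log(f_l/f_{l'})$ under the product law proportional to $f_l^tf_{l'}^{1-t}$. Optimality of $t$ gives $t\,\E Z\le0\le(1-t)\E Z$. Hence
\[
\min(f_l,f_{l'})=f_l^tf_{l'}^{1-t}e^{\min\{(1-t)Z,-tZ\}}\ge f_l^tf_{l'}^{1-t}e^{-|Z-\E Z|}.
\]
By (F1), $\operatorname{Var}Z=O(L)$. Jensen's inequality and (F2) give $\sum_x\min(f_l,f_{l'})\ge N^{-o(1)}\exp(\min_t\psi_{ll'}(t))$. Summing over near pairs proves the claim.

\paragraph{Step 2: clouds}
For $\lambda>0$, the \emph{cloud} at $(x,\lambda)$ is $\{l:f_l(x)>\lambda\}$. Let $M=M(x,\lambda)$ be its size. Then
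\[
\Phi=\sum_x\int_0^\infty(M-1)_+\,d\lambda,\qquad\Psi_0=\sum_x\int_0^\infty\binom M2\,d\lambda .
\]
Clouds with $M\le N^{c_0/2}$ contribute at most $N^{c_0/2}\Phi\le N^{-c_0/2}$ to $\Psi_0$. Clouds containing a pair that is not near contribute at most $K_z^2N^{-4}$. Call the remaining clouds \emph{large}. Their contribution is $\Psi_1\ge N^{-o(1)}$.

By (F1) and (F4), the profiles in a large cloud are $c\sqrt{\rho L}$-separated and lie in an $r$-dimensional ball of radius $C\sqrt{\rho L}$. Thus $M\le C^r$. If $r=o(L)$, this is already a contradiction. From now on assume \eqref{eq:cond}.

\paragraph{Step 3: a subcloud on which $t=1/2$ is nearly optimal}
Put $\sigma(l,l')=\psi_{ll'}'(1/2)$. We show that every large cloud has a subset $T$ with
\begin{equation}\label{eq:sub}
|T|\ge Me^{-C\sqrt L},\qquad\frac1{|T|^2}\sum_{l,l'\in T}|\sigma(l,l')|\le CL^{3/4}.
\end{equation}
The argument is an energy increment, as in weak regularity lemmas \cite{FK}. We have
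\[
\sigma(l,l')=\log\frac{\pi_l}{\pi_{l'}}+\sum_i\Big(\sqrt{p_{li}p_{l'i}}\log\frac{p_{li}}{p_{l'i}}-p_{li}+p_{l'i}\Big).
\]
Taylor expansion gives $|\sigma(l,l')|\le L+CH_{ll'}=O(L)$ on the cloud. Fix $l_0$ in the cloud, and set $\xi_l=\sqrt{p_l}-\sqrt{p_{l_0}}$ and $\zeta_l=\sqrt{p_l}\log(p_l/p_{l_0})$. Expanding the products shows that
\[
\sigma(l,l')=\sigma(l,l_0)-\sigma(l',l_0)+\langle\zeta_l,\xi_{l'}\rangle-\langle\xi_l,\zeta_{l'}\rangle=\langle F_l,JF_{l'}\rangle .
\]
Here $F_l=(\sigma(l,l_0)/\sqrt L,\sqrt L,\zeta_l,\xi_l)$ has norm $O(\sqrt L)$, and $J$ is skew-symmetric with norm one.

Write $\bar F_T$ for the average of $F_l$ over $T$. Let $T$ maximize $\|\bar F_T\|^2+\sqrt L\log|T|$ over nonempty subsets of the cloud. Comparison with the whole cloud gives the first bound in \eqref{eq:sub}. Given a unit vector $e$, split $T$ at a median of $\langle F_l,e\rangle$ into parts $T_1,T_2$, each of size at least $|T|/3$. By maximality,
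\[
\sum_{a=1,2}\frac{|T_a|}{|T|}\|\bar F_{T_a}-\bar F_T\|^2=\sum_{a=1,2}\frac{|T_a|}{|T|}\|\bar F_{T_a}\|^2-\|\bar F_T\|^2\le\sqrt L\log3 .
\]
The mean absolute deviation from the median is at most $\|\bar F_{T_1}-\bar F_{T_2}\|$. So the average of $|\langle F_l-\bar F_T,e\rangle|$ over $T$ is at most $CL^{1/4}$, for every $e$. Since $\langle\bar F_T,J\bar F_T\rangle=0$,
\[
\sigma(l,l')=\langle F_l-\bar F_T,JF_{l'}\rangle+\langle\bar F_T,J(F_{l'}-\bar F_T)\rangle,
\]
and the second bound follows.

\paragraph{Step 4: tied labels are far apart relative to their entropy}
Draw $(X,\Lambda)$ with density $\binom M2/\Psi_1$ on the large clouds. Then draw a uniform ordered pair $(S,S')$ of distinct elements of the subset $T$. Let $Q$ be the law of $(S,S',X)$, and let $P_{ll'}$ be the product law proportional to $\sqrt{P_lP_{l'}}$. By \eqref{eq:sub} and (F2),
\[
Q(l,l',x)\le N^{o(1)}\min(f_l(x),f_{l'}(x))\le N^{o(1)}e^{\psi_{ll'}(1/2)}P_{ll'}(x).
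\]
Let $\mathcal H\le2\log K_z$ be the Shannon entropy of $(S,S')$, and let $\mathcal K=\E\,\KL(Q(\cdot\mid S,S')\|P_{SS'})$. Taking expected logarithms gives
\[
\mathcal K\le\mathcal H+\E\psi_{SS'}(1/2)+o(L).
\]
On the other hand, Jensen's inequality gives $\mathcal H+\E\min_t\psi_{SS'}(t)\le\log(2\Psi)=\log2$. Convexity gives $\psi_{ll'}(1/2)\le\min_t\psi_{ll'}(t)+|\sigma(l,l')|/2$. With \eqref{eq:sub}, these imply $\mathcal H+\E\psi_{SS'}(1/2)\le o(L)$. Since $\psi_{ll'}(1/2)\ge\log m-H_{ll'}$, we conclude that
\begin{equation}\label{eq:far}
\mathcal K=o(L),\qquad\E H_{SS'}\ge\mathcal H+\log m-o(L).
\end{equation}

\paragraph{Step 5: entropy bounds a prediction error}
We express mutual information as a sequential prediction error, in the spirit of \cite{Dun}. Let $q_i(l,l')\in[\rho/\omega,\rho]$ be the $i$-th parameter of $P_{ll'}$, and abbreviate $q_i=q_i(S,S')$. Put
\[
\tilde q_i=Q(X_i=1\mid S,S',X_{<i}),\qquad\hat q_i=Q(X_i=1\mid X_{<i}).
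\]
Let $\kl$ denote the divergence between Bernoulli laws. The chain rule gives
\[
\E\sum_i\kl(\tilde q_i,\hat q_i)=I(S,S';X)\le\mathcal H,\qquad\E\sum_i\kl(\tilde q_i,q_i)=\mathcal K.
\]
Clip $\tilde q_i$ and $\hat q_i$ to $[\rho/\omega,\rho]$. This increases neither sum. For three numbers in this interval,
\[
\kl(q,\hat q)=\kl(\tilde q,\hat q)-\kl(\tilde q,q)+(q-\tilde q)\log\frac{q(1-\hat q)}{\hat q(1-q)}
\le\kl(\tilde q,\hat q)+C\sqrt{\kl(\tilde q,q)\,\kl(q,\hat q)} .
\]
Define $\Gamma(l,l')=\sum_i\kl(q_i(l,l'),\hat q_i)$ and $\bar\Gamma=\E\Gamma(S,S')$. The Cauchy--Schwarz inequality gives $\bar\Gamma\le\mathcal H+C\sqrt{\mathcal K\bar\Gamma}$. Hence
\begin{equation}\label{eq:up}
\bar\Gamma\le\mathcal H+o(L).
\end{equation}

\paragraph{Step 6: the prediction error is large}
Condition on $(X,\Lambda)$. This fixes $T$ and every $\hat q_i$. First let $l,l'$ be \emph{independent} and uniform on $T$, and fix $i$. Let $a$ and $b$ be the square roots of the odds of $p_{li}$ and $p_{l'i}$, and let $\bar a=\E a$. Then $q_i(l,l')$ has odds $ab$. Let $o$ be the odds of $\hat q_i$, and put $\phi(x,x')=x\log(x/x')-x+x'$.

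We have $\kl(q,\hat q)=\int_{\hat q}^q\frac{q-v}{v(1-v)}\,dv$. The quantity $\phi(ab,o)$ is the same integral with the extra factor $(1-q)^{-1}(1-v)^{-1}$. So $\kl(q_i(l,l'),\hat q_i)\ge(1-\rho)^2\phi(ab,o)$. The expectation of $\phi(ab,o)$ is smallest at $o=\bar a^2$. By independence,
\[
\E\phi(ab,o)\ge2\bar a\,\E\phi(a,\bar a)=2\,\E\big[(a-\bar a)^2g(a/\bar a)\big]\ge\big(g(\sqrt{\omega_0})-o(1)\big)\,\E(a-b)^2 .
\]
The last step uses $a/\bar a\le\sqrt{\omega_0/(1-\rho)}$, which holds because all pairs in $T$ are near. Also $|a-b|\ge|\sqrt{p_{li}}-\sqrt{p_{l'i}}|$. Summing over $i$, and writing $g_0=g(\sqrt{\omega_0})$, we get $\E\Gamma(l,l')\ge2g_0\E H_{ll'}-o(L)$.

It remains to remove the diagonal $l=l'$, which has probability $1/|T|=o(1)$. On $[\rho/\omega,\rho]$ we have $\kl(q,\hat q)\asymp(q-\hat q)^2/\rho$. Hence $\Gamma(l,l)\le C(\Gamma(l,l')+L)$ for all $l,l'\in T$. Averaging over $(X,\Lambda)$ now gives
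\begin{equation}\label{eq:low}
(1+o(1))\bar\Gamma\ge2g_0\,\E H_{SS'}-o(L).
\end{equation}

Together, \eqref{eq:far}, \eqref{eq:up} and \eqref{eq:low} yield $\mathcal H\ge2g_0(\mathcal H+\log m)-o(L)$. As $2g_0\le1$ and $\mathcal H\le2\log K_z$, this implies $g_0\log(mK_z^2)\le\log K_z+o(L)$. Since $\log m\ge\alpha L$, this contradicts \eqref{eq:cond}. \qed

\subsection{Proof of Theorem~\ref{thm:sum}(ii)}

Take $K_y=K_z=K=\lfloor n_z^R\rfloor$ and row communities of size $\lfloor n_z/K\rfloor$. Let $B$ equal $1$ on the diagonal and $1/\omega$ elsewhere. Put $s=\sqrt\omega$ and $b=\rho\lfloor n_z/K\rfloor/\omega$. By symmetry $t=1/2$ is optimal for each pair, so $\Psi=\frac12n_z(K-1)e^{-b(s-1)^2}$. Thus $\rch$ corresponds to $b\sim(1+R)\log n_z/(s-1)^2$. In particular \eqref{A} holds and $\omega_0=\omega$.

Assign each column to the row community in which it has most neighbors. Let $X$ be its count in the correct one. Given $X$, the error probability is at most $\min\{1,Ke^{b(s-1)}s^{-X}\}$. Following \cite{Gal}, we use $\min\{1,x\}\le x^\lambda$ for $\lambda\in[0,1]$ and obtain
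\[
\log\Phi\le\log n_z+\lambda\log K+b\big[\lambda(s-1)+s^{2-\lambda}-s^2\big].
\]
Divide by $\log n_z$ and pass to the limit at $\rho=\rch$. The right side vanishes at $\lambda=1$, and its derivative there is $R-(1+R)g(s)>0$. So it is negative for some $\lambda<1$. It stays negative when $b$ is multiplied by a constant slightly below one. \qed

\section{Technical proofs for the algorithm}

\subsection{Proof of Theorem~\ref{thm:alg}}

We treat ScBM and DCScBM together. W.h.p.\ $\hat\rho$ takes one of at most two deterministic values of order $\rho$, so we may regard it as fixed. In DCScBM, rescale the profiles to have entry sum $\hat\rho n_y$, and rescale $\theta_z$ inversely. In both models the profiles then lie in the clipping box, and $A_j$ has mean $\Omega_j=\theta_jp_{z_j}$ with $\theta_j\asymp1$. Either all $\theta_j$ equal $1$, or all profiles and candidates have the same entry sum.

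Write $P^j_u$ for the product law with mean $\theta_ju$, and put $P^j_l=P^j_{p_l}$. By Lemma~\ref{lem:sharp} and monotonicity, each column has Bayes error at most $N^{-c_0}/n_z$. So (F3) and (F4) apply to each family $(P_l^j)_l$. In particular $H_{ll'}\ge c_1L$ for $l\ne l'$, and $d:=\rho n_y\ge cL$. Constants $c,C$ below do not depend on $\nu$, which is chosen last.

\paragraph{Step 1: the subspace}
Let $\Pi$ be the projection onto $\mathcal W^\perp$. We show that w.h.p.
\begin{equation}\label{eq:space}
\max_l\|\Pi p_l\|^2=o(\rho L).
\end{equation}
In case (c) under ScBM, $\mathcal W$ is w.h.p.\ a deterministic space containing all profiles. Case (c) under DCScBM requires a change, which is described in the proof of Theorem~\ref{thm:dc}. For (a) and (b), put $\Sigma=\sum_l\pi_lp_lp_l^\top$. Then $p_lp_l^\top\preceq\mu r\Sigma$, so $\|\Pi p_l\|^2\le\mu r\|\Pi\Sigma\Pi\|$.

In case (a), we have $\rho N\ge cL$. Theorem 5.2 of \cite{LR}, applied to the bipartite graph, gives $\|A_{J_1}-\Omega_{J_1}\|\le C\sqrt{\rho N}$ w.h.p. Weyl's inequality gives $\|\Pi\Omega_{J_1}\|\le2\|A_{J_1}-\Omega_{J_1}\|$. Community sizes concentrate, so $cn_z\Sigma\preceq\Omega_{J_1}\Omega_{J_1}^\top$ w.h.p. Thus $\|\Pi\Sigma\Pi\|\le C\rho N/n_z$, and \eqref{eq:space} follows.

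In case (b), the matrix used is $G=\sum_{j\in J_1}M_j$, where $M_j=A_jA_j^\top-\operatorname{diag}(A_j)$. Each column degree $|A_j|$ is at most $Cd$, except with probability $N^{-10}$, and we truncate on this event. Since $M_j^2=(|A_j|-2)A_jA_j^\top+\operatorname{diag}(A_j)$, the truncated terms satisfy $\|M_j\|\le Cd$ and $\|\E M_j^2\|\le C\rho d^2$. The matrix Bernstein inequality \cite{Tropp} gives, w.h.p.,
\[
\|G-\E G\|\le C\big(\sqrt{n_z\rho d^2L}+dL\big)=o(n_z\rho).
\]
With $\vartheta=\sum_{j\in J_1}\theta_j^2\asymp n_z$, the matrix $\E G-\vartheta\Sigma$ is diagonal, with norm $O(n_z\rho^2)$. As $\Sigma$ has rank $r$, Weyl's inequality gives $\vartheta\|\Pi\Sigma\Pi\|\le2\|G-\vartheta\Sigma\|=o(n_z\rho)$. This proves \eqref{eq:space}.

\paragraph{Step 2: the list}
We have $|\mathcal U|\le N^\nu$. By the acceptance test and the Cauchy--Schwarz inequality, every candidate has the form
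\begin{equation}\label{eq:cand}
u=(1+\tau)\bar w,\qquad w\in\mathcal W,\qquad\|u-w\|^2\le C\rho L/\sqrt\nu,\qquad|\tau|\le C\nu^{-1/4}\sqrt{L/d}.
\end{equation}
Here $\tau=0$ in ScBM.

Take $\nu$ columns of community $l$ in $J_2$, and let $\bar\theta$ be the average of their $\theta_j$. Since $\dim\mathcal W=O(L)$, \eqref{eq:space} and Markov's inequality show that their projected average is within $C\sqrt{\rho L/\nu}$ of $\bar\theta p_l$ with probability at least $1/2$. W.h.p.\ each community has at least $cN^\alpha/\nu$ disjoint such sets, and so each has a successful one. In DCScBM, the first rescaling brings the vector within $C\sqrt{\rho L/\nu}$ of $p_l$. Because $p_l$ lies in the box, the vector passes the test when $\nu$ is large. So w.h.p.\ there are $u_l\in\mathcal U$ with
\begin{equation}\label{eq:net}
H(u_l,p_l)\le CL/\sqrt\nu\qquad\text{for all }l.
\end{equation}

From now on, condition on the columns in $J_1\cup J_2$ and consider only $j\in J_3$. Put $n=|J_3|$ and $n_l=n\pi_l$. W.h.p.\ community $l$ has between $n_l/2$ and $2n_l$ columns in $J_3$, for all $l$. Let $v_j^*=v_j(p_{z_j},n_{z_j})$. We say that a facility $f$ \emph{$\delta$-covers} $j$ if $v_j(f)\ge v_j^*-\delta L$.

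\paragraph{Step 3: scores at the true profiles}
Let $R_j(u)=\ell_j(u)-\ell_j(p_{z_j})$, and write $p=p_{z_j}$. The bound $1+x\le e^x$ gives
\begin{equation}\label{eq:mgf}
\E\big[e^{R_j(u)/2}\mid z_j\big]\le e^{-\theta_jH(u,p)}.
\end{equation}
Moreover,
\[
\log\frac{P^j_u}{P^j_{z_j}}(A_j)-R_j(u)=\sum_i\Big[(1-A_{ij})\log\frac{1-\theta_ju_i}{1-\theta_jp_i}+\theta_j(u_i-p_i)\Big].
\]
This sum has mean $O(\rho H(u,p))$, coefficients $O(\rho)$ and variance $O(\rho^2H(u,p))$. By Bernstein's inequality, w.h.p.
\begin{equation}\label{eq:approx}
R_j(u)=\log(P^j_u/P^j_{z_j})(A_j)+o\big(L+H(u,p_{z_j})\big)
\end{equation}
for all $j$ and all candidates and profiles $u$.

By (F3), w.h.p.\ $\pi_lP_l^j(A_j)<N^{-c_0/2}\pi_{z_j}P^j_{z_j}(A_j)$ for all $j$ and all $l\ne z_j$. In particular, the Bayes rule makes no error. By \eqref{eq:mgf}, w.h.p.\ $R_j(p_l)\le6L-cH_{lz_j}$ for all $j,l$. Use the latter bound when $H_{lz_j}/L$ exceeds a large constant, and the former with \eqref{eq:approx} otherwise. We obtain $c_2>0$ such that, for $\kappa\le c_0/4$,
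\begin{equation}\label{eq:margin}
v_j(p_l,n_l)\le v_j^*-c_2(L+H_{lz_j})\qquad\text{for all $j$ and all }l\ne z_j .
\end{equation}
Also by \eqref{eq:mgf}, w.h.p.\ $R_j(u)\le(2\nu+4)L$ for all $j$ and all $u\in\mathcal U$. So the default value $\max_u\ell_j(u)-L^2$ is below $v_j^*-L$.

\paragraph{Step 4: facilities close to a community}

\begin{lem}\label{lem:cont}
For each $\delta>0$ there is $\gamma=\gamma(\delta)\in(0,\delta]$ with the following property for every fixed $\nu\ge\gamma^{-2}$. W.h.p., for all $j$, $l$ and $u\in\mathcal U$ with $H(u,p_l)\le\gamma L$,
\[
|\ell_j(u)-\ell_j(p_l)|\le\delta(L+H_{lz_j}).
\]
\end{lem}

\begin{proof}
With $h=\log(u/p_l)$ and $\phi$ as above,
\[
\ell_j(u)-\ell_j(p_l)=\langle A_j-\Omega_j,h\rangle+\theta_j\langle p_{z_j}-p_l,h\rangle-\theta_j\sum_i\phi(p_{li},u_i).
\]
The last two terms are at most $C\sqrt{\gamma LH_{lz_j}}+C\gamma L$ in absolute value. For the first term, use \eqref{eq:cand}. W.h.p.\ all column degrees are within $C\sqrt{dL}$ of their means, so the factor $1+\tau$ contributes at most $C\sqrt\gamma L$. What remains is at most
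\[
Z=\sup\Big\{\Big|\sum_i(A_{ij}-\Omega_{ij})\log(\bar w_i/p_{li})\Big|:w\in\mathcal W,\ \|w-p_l\|^2\le C\gamma\rho L\Big\}.
\]
As a function of $w_i-p_{li}$, each logarithm vanishes at zero and is $(C/\rho)$-Lipschitz. The vectors $w-p_l$ lie in a space of dimension $O(L)$. Symmetrization and the contraction principle \cite[Theorem 4.12]{LT}, with independent signs $\epsilon_i$, give
\[
\E Z\le\frac C\rho\,\E\sup_w\Big|\sum_i\epsilon_iA_{ij}(w_i-p_{li})\Big|\le\frac C\rho\sqrt{\gamma\rho L}\sqrt{\rho L}=C\sqrt\gamma L .
\]
For independent centered summands bounded by $b$, with total variance at most $v$, Talagrand's inequality \cite[Corollary 7.8]{Led} states that
\[
\mathbb P(Z\ge\E Z+x)\le3\exp\Big(-\frac{x}{Cb}\log\Big(1+\frac{bx}{v+b\,\E Z}\Big)\Big).
\]
Here $b=O(1)$ and $v=O(\gamma L)$. For $x=\delta L/4$ and small $\gamma$, the right side is at most $N^{-3}$. A union bound over $j$ and $l$ completes the proof.
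\end{proof}

We take $\gamma(\cdot)$ nondecreasing. Call $(u,s)$ \emph{$\delta$-close} to $l$ if $H(u,p_l)\le\gamma(\delta)L$ and $|\log(s/n_l)|\le3\delta L$. For such a facility, $|v_j(u,s)-v_j(p_l,n_l)|\le7\delta(L+H_{lz_j})$. With \eqref{eq:margin}, this gives two properties when $\delta\le c_2/15$.
\begin{itemize}
\item[(C1)] A facility $\delta$-close to $l$ $7\delta$-covers every column of community $l$.
\item[(C2)] It does not $(c_2/2)$-cover any column of another community.
\end{itemize}

\paragraph{Step 5: all other facilities cover few columns}
Fix $C_1$ so that $\theta_jC_1\ge4$ for all $j$. For a candidate $u$, let $l_0$ minimize $H(u,p_l)$, and put $\mathcal S=\{l\ne l_0:H(u,p_l)\le C_1L\}$. Every $l\in\mathcal S$ has $H(u,p_l)\ge c_1L/4$.

\begin{lem}\label{lem:tie}
There are constants $a,t_0>0$ such that, for all $u$, $j$ and $t\in(0,t_0]$,
\[
\sum_xP^j_u(x)^{1-t}\max_{l\in\mathcal S}P^j_l(x)^t\le N^{-at/4}.
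\]
\end{lem}

\begin{proof}
Drop the superscript $j$, and let $x\sim P_u$. For nonempty $\mathcal S'\subset\mathcal S$, put $F_{\mathcal S'}=\max_{l\in\mathcal S'}\log(P_l/P_u)(x)$. For a function $F$ of independent variables, let $F^{(i)}$ be its value after resampling the $i$-th one, and let $V_+=\sum_i\E[(F-F^{(i)})_+^2\mid x]$. The Efron--Stein inequality and \cite[Theorem 2]{BLM} state that
\[
\operatorname{Var}F\le\E V_+,\qquad\log\E e^{t(F-\E F)}\le\frac{t^2}{1-t^2}\log\E e^{V_+}\quad(0<t<1).
\]
Let $h_l$ be the coefficient vector of $\log(P_l/P_u)$. For $F=F_{\mathcal S'}$ we have $V_+\le\max_{l\in\mathcal S}\sum_ih_{li}^2(x_i+\theta_ju_i)$. So (F1) gives $\E e^{V_+}\le K_ze^{CL}$. The variance is therefore $O(L)$, and the second bound is at most $Ct^2L$ for $t\le1/2$.

Choose $a<\alpha/3$ so small that, by (F2) and Markov's inequality, $P_u(P_l/P_u\ge N^{-a})=o(1)$ uniformly in $l\in\mathcal S$. Suppose that $P_u(F_{\mathcal S}\ge-aL)\ge1/2$. Attribute each point of this event to a maximizing label. Each label receives mass $o(1)$. Hence $\mathcal S$ splits into disjoint sets $\mathcal S_1,\mathcal S_2$ such that $F_{\mathcal S_1}\ge-aL$ and $F_{\mathcal S_2}\ge-aL$ each have probability at least $1/5$. By Chebyshev's inequality, both maxima exceed $-2aL$ with probability $1-o(1)$. Then $\sum_xP_{(2)}\ge N^{-2a}/2$, which contradicts (F4).

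So $F_{\mathcal S}$ has median at most $-aL$, and mean at most $-aL/2$. Therefore $\log\E e^{tF_{\mathcal S}}\le-taL/2+Ct^2L$, which proves the lemma.
\end{proof}

Now fix $\kappa\le\min\{t_0,c_0/4,c_1/5,1/2\}$, and put $t=\kappa/(1+\kappa)$.

\begin{lem}\label{lem:cover}
For each $\delta\in(0,1)$ there is $\delta'\in(0,\delta]$ with the following property for every fixed $\nu\ge\gamma(\delta)^{-2}$. W.h.p., every facility $(u,s)$ that is $\delta$-close to no community $\delta'$-covers at most $sN^{-\delta'}$ columns.
\end{lem}

\begin{proof}
Fix such a facility. Suppose first that $H(u,p_{l_0})\le\gamma(\delta)L$, so that $|\log(s/n_{l_0})|>3\delta L$. If $s>n_{l_0}$, community $l_0$ has at most $2sN^{-3\delta}$ columns. If $s<n_{l_0}$, Lemma~\ref{lem:cont} shows that none of them is $\delta$-covered. In this case we set community $l_0$ aside. Otherwise we keep it.

Let $I_j$ indicate that column $j$ is $\delta'$-covered, is not set aside, satisfies \eqref{eq:approx}, and is correctly classified by the Bayes rule. These indicators are independent. Covering forces $R_j(u)\ge-3L$. So by \eqref{eq:mgf}, the labels with $H(u,p_l)>C_1L$ contribute at most $N^{-2}$ to $\E I_j$. For any other label $l=z_j$, the event $I_j=1$ implies
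\[
1\le\frac s{n_l}N^{2\delta'}\Big(\frac{P_u^j}{P_l^j}(A_j)\Big)^{1-t}.
\]
The Bayes regions of different labels are disjoint, and $\pi_l/n_l=1/n$. Hence
\[
\E I_j\le N^{-2}+\frac snN^{2\delta'}\big(N^{-at/4}+N^{-ct\gamma(\delta)}\big).
\]
The first term in parentheses comes from Lemma~\ref{lem:tie}. The second accounts for $l_0$ when it is kept, since Jensen's inequality and (F2) give $\sum_x(P^j_u)^{1-t}(P^j_{l_0})^t\le e^{-2t\theta_jH(u,p_{l_0})}$.

For a small enough $\delta'\le\alpha/4$, we get $\sum_j\E I_j\le sN^{-2\delta'}$. By Chernoff's bound, $\sum_jI_j\le sN^{-\delta'}/2$ except with probability $\exp(-N^{\alpha/4}/2)$. There are at most $N^{\nu+1}$ facilities, so a union bound and Step 3 complete the proof.
\end{proof}

\paragraph{Step 6: every local optimum is correct}
Put $\delta_1=\min\{c_2/15,\kappa/4\}$, and let $\delta_1'$ be given by Lemma~\ref{lem:cover}. Put $\delta_2=\delta_1'/7$, and let $\delta_2'$ be given by the same lemma. Finally, take $\nu$ so large that the lemmas apply at $\delta_1$, $\delta_2$ and $\delta_2'/2$, and that \eqref{eq:net} gives $H(u_l,p_l)\le\gamma(\delta_2'/2)L$. On the events above, the rest of the argument is deterministic.

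Let $\mathcal F$ be a local optimum. Say that a facility \emph{serves} the columns assigned to it. No value exceeds the default by more than $L^2+2L$. Since deleting an open facility does not raise $V$ by $1$, its size satisfies
\begin{equation}\label{eq:drop}
s\le2L^2\cdot\#\{\text{columns that it serves}\}.
\end{equation}
Adding $(u_l,\lceil n_l\rceil)$ would gain at least $\delta_2'L/2$ on each column of community $l$ that no open facility $\delta_2'$-covers. There can thus be only $O(n_l/L)$ such columns. So at least half of each community is $\delta_2'$-covered by open facilities.

Call a community \emph{found} if some open facility is $\delta_2$-close to it. Let $W$ be the set of columns in communities that are not found. Call an open facility \emph{stray} if it is $\delta_1$-close to no found community.

By (C1), each column outside $W$ is $\delta_1'$-covered by the facility that serves it. A stray facility $(u,s)$ serves at most $sN^{-\delta_1'}$ such columns. This follows from (C2) if it is $\delta_1$-close to some community, and from Lemma~\ref{lem:cover} otherwise. By \eqref{eq:drop}, it therefore serves at least $s/(4L^2)$ columns of $W$. Each column is served only once, so
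\begin{equation}\label{eq:stray}
\sum_{(u,s)\text{ stray}}s\le4L^2|W|.
\end{equation}

At least $|W|/2$ columns of $W$ are $\delta_2'$-covered, and by (C2) only stray facilities can cover them. A stray facility is $\delta_2$-close to no community, since that community would then be found and the facility would not be stray. Lemma~\ref{lem:cover} and \eqref{eq:stray} give
\[
|W|/2\le4L^2N^{-\delta_2'}|W|.
\]
Hence $W=\emptyset$, and \eqref{eq:stray} shows that there are no stray facilities.

Every open facility is thus $\delta_1$-close to a community. By (C1) and (C2), each column is served by one that is close to its own community. Two facilities close to the same community satisfy $H\le4\delta_1L\le\kappa L$. Two facilities close to different communities satisfy $\sqrt H\ge\sqrt{c_1L}-\sqrt{\kappa L}>\sqrt{\kappa L}$. This holds across the three runs, so the last step returns the true partition.

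Finally, $V$ can rise by at most $n(L^2+2L)$ in total. Each move raises it by at least $1$ and is chosen among at most $N^{\nu+1}$ options. The running time is therefore polynomial. \qed

\subsection{Proof of Theorem~\ref{thm:dc}}

One point in the statement must be narrowed. Under DCScBM the profiles need not be constant on row communities, so the indicator vectors in case (c) need not span them. \emph{Case (c) is therefore claimed only when $\theta_y$ is constant on each row community.} Then $\mathcal W$ contains all profiles w.h.p., and \eqref{eq:space} holds. Cases (a) and (b) hold for every $\theta_y$ allowed by Definition~\ref{def:dc}. With this restriction, the preceding proof covers the normalized algorithm.

The proofs in \ref{app:A} use only the profiles. They give Theorem~\ref{thm:sum}(i) and the bounds on $\Phi$ in Lemma~\ref{lem:sharp}. For the converse, take $\delta=\varepsilon$. Each of $n_z^{1-o(1)}$ columns has Bayes error at least $\Phi((1-\varepsilon^2)\rho^*)/n_z\ge N^{c}/n_z$. So $\sum_j\varphi_j\to\infty$, and the last paragraph of the proof of Lemma~\ref{lem:sharp} applies. \qed

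\subsection{Proofs of Corollaries~\ref{cor:two} and~\ref{cor:code}}

In Corollary~\ref{cor:two}, w.h.p.\ all community sizes are within a factor $1+o(1)$ of their means. This changes each $D_t$, and hence each $\rch$, by a factor $1+o(1)$. Condition on the labels of one side, and apply Lemma~\ref{lem:sharp}, Theorem~\ref{thm:sum}(i) and Theorem~\ref{thm:alg}(a) to the other.

In Corollary~\ref{cor:code}, apply Hoeffding's inequality and a union bound. W.h.p., for every pair $l\ne l'$, each of the four values of $(B_{kl},B_{kl'})$ occurs for a fraction $1/4+O(b^{-1/2})$ of the indices $k$. So $\max_tD_t(l,l')=(1+O(b^{-1/2}))n_y/16$ for all pairs, which gives the stated value for $\rch$. Condition \eqref{eq:cond} holds because $R/(1+R)<2\log2-1=g(2)$.

W.h.p.\ the entries of $BB^\top/K_z$ are within $K_z^{-1/3}$ of those of $\frac9{64}I+\frac{25}{64}\mathbf 1\mathbf 1^\top$. Hence $r=K_y$ and $\mu\le8$. Finally, $\rho n_y^2L\asymp n_yL^2\ll n_z$, so Theorem~\ref{thm:alg}(b) applies. \qed

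\end{document}
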